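# Crossing and non-crossing of Vorob'ev expectations for level sets of Matérn Gaussian process models

Claude

*Autonomous unpublished manuscript*

**Abstract** The Vorob'ev expectation estimates the set where a costly function exceeds a threshold, and it is tuned separately for each threshold. We ask whether the resulting sets are nested, as the true level sets are. For isotropic Matérn processes with regularity $\nu>2$, observed without noise along an evenly spread deterministic design, the answer depends on the dimension $d$. On a compact interval of thresholds strictly inside the range of the sample path, the following holds with probability tending to one. If $d\ge3$, the sets are nested, and they are the level sets of one continuous predictor. If $d=2$, they cross whenever the interior of the interval contains the value of a saddle point. If $d=1$ and $\nu$ is a half-integer, any critical value in that interior forces a crossing, whose length we bound from below.

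## 1 Introduction

In a reliability study the critical value of an output $f$ is seldom known exactly, so that the set $\{x\in D: f(x)\ge T\}$ is wanted for a whole interval of thresholds $T$. When $f$ is modelled by a Gaussian process (GP), Chevalier, Ginsbourger, Bect and Molchanov [5] proposed to estimate this set by its Vorob'ev expectation [9]. They showed that this estimate is a level set of a Kriging quantile and, extending [12], that a slightly modified version is consistent. Related work treats conditional simulation [1], conservative estimates [2] and estimation from independent copies [8], always for one random set at a time. However, the order of the Kriging quantile changes with $T$, and nothing guarantees that raising the threshold shrinks the estimate.

To see the issue, take two points, the first with the larger Kriging mean and the second with the larger Kriging variance. The first is the more likely to exceed a low threshold, and the second the more likely to exceed a high one. The Vorob'ev expectation fills a prescribed volume in decreasing order of this probability. It may thus declare a point dangerous for a high threshold and safe for a lower one.

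We show that, for smooth Matérn models and evenly spread designs, such crossings persist in dimensions one and two under the conditions of the abstract, and disappear in dimension three and above. The reason is the volume between two levels at distance $t$ near a nondegenerate critical point. It is of order $\sqrt t$ on the line, $t\log(1/t)$ at a planar saddle, and $O(t)$ when $d\ge3$. Only in the last case can it keep pace with the expected volume, which varies smoothly.

The closest earlier work is the theory of multi- to one-dimensional optimal transport of Chiappori, McCann and Pass [6]. For the cost given by the conditional mean of $|T-f(x)|$, their proportionally splitting sets are the complements of the Vorob'ev expectations. The role of nestedness, and the idea of studying it through the motion of level sets, are theirs. Their construction assumes a non-degeneracy condition that excludes critical points of the coverage function, whereas these points decide our question. Contour maps of GPs are assessed in [3], and predictors with a prescribed distribution of values appear in [7, 11]. To our knowledge, the nestedness of Vorob'ev expectations in Kriging has not been studied.

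In Section 2 we define the family of estimates and explain what nestedness provides. In Section 3 we give a planar obstruction valid for any design, and then the asymptotic result. Section 4 applies it to Sobol' designs.

## 2 Vorob'ev expectations at several thresholds

Let $D=[0,1]^d$ and let $\mu$ be the Lebesgue measure. Let $\xi$ be a centred stationary GP on $\mathbb R^d$ with spectral density proportional to $(\rho^2+|\omega|^2)^{-\nu-d/2}$, where $\rho,\nu>0$. This Matérn covariance is real-analytic away from the origin. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+d/2$.

We write $\mathscr A_n$ for the observations of $\xi$ on a set $X_n\subset D$ of $n\ge2$ points. The observed values are assumed distinct, as they almost surely are. The simple Kriging mean and standard deviation are $m=m_n$ and $s=s_n$, and we recall that

$$s(x)=\sup\{|g(x)|:\ \|g\|_{\mathcal H}\le1,\ g=0\text{ on }X_n\}.\tag{1}$$

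Put $\Gamma_T=\{x\in D:\xi(x)\ge T\}$ and $q_z=m-zs$ for $z\in\mathbb R$. With $\Phi,\phi$ the standard normal c.d.f. and density, the coverage function of $\Gamma_T$ is $p_T=\Phi((m-T)/s)$. Set

$$F(T,z)=\mu(q_z\ge T),\qquad V(T)=\mathbb E(\mu(\Gamma_T)\mid\mathscr A_n)=\int_Dp_T\,d\mu=\int_{\mathbb R}F(T,z)\phi(z)\,dz .$$

**Definition 1 (see [5]).** The *Vorob'ev expectation* of $\Gamma_T$ is $Q(T)=\{x\in D:q_{\kappa(T)}(x)\ge T\}$, where $\kappa(T)$ solves $F(T,\kappa(T))=V(T)$. The Vorob'ev threshold is $\alpha^*=\Phi(\kappa(T))$.

When $d=1$, we leave the $n$ observed values out of the thresholds, and $\kappa(T)$ is any solution.

**Property 1.** The sets $\{q_z=T\}$ are $\mu$-null and $\kappa(T)$ exists. If $d\ge2$, then $F$ is continuous, $V$ is Lipschitz, and $\kappa$ is unique and continuous.

*Proof.* If $\mu(q_z=T)>0$, analyticity gives $q_z=T$ on a connected component of $\mathbb R^d\setminus X_n$. Then $T$ is the observed value at every design point adherent to that component, which is excluded. Thus $F(T,\cdot)$ decreases continuously from $1$ to $0$, and it meets $V(T)\in(0,1)$.

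Let $d\ge2$. Then $F$ is jointly continuous by dominated convergence. Since $(m-T)/s$ is continuous on the connected set $D\setminus X_n$, the function $F(T,\cdot)$ is strictly decreasing where it lies in $(0,1)$. Next, apply (1) to the coordinates of $x-x_j$ multiplied by a smooth cutoff around $x_j\in X_n$. This gives $s\ge c_n\operatorname{dist}(\cdot,X_n)$ on $D$, with $c_n>0$. Hence $|V(T)-V(T')|\le|T-T'|\int_Ds^{-1}d\mu$, and the integral is finite. The claims on $\kappa$ follow. ∎

**Definition 2.** The Vorob'ev expectations are *nested* on $J=[a,b]$ if $Q(T')\subset Q(T)$ for all $T<T'$ in $J$. They *cross* on $J$ if $\mu(Q(T')\setminus Q(T))>0$ for some such pair.

Let $\xi^J=\min(\max(\xi,a),b)$. Call a predictor $g:D\to J$ *calibrated* if $\mu(g\ge T)=V(T)$ for all $T\in(a,b]$. The next property is the elementary form that the link between nestedness and optimality [6, Theorem 4] takes here.

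**Property 2.** Every calibrated predictor satisfies

$$\mathbb E\big(\|g-\xi^J\|_{L^1(\mu)}\mid\mathscr A_n\big)\ \ge\ \int_a^b\mathbb E\big(\mu(Q(T)\,\Delta\,\Gamma_T)\mid\mathscr A_n\big)\,dT.\tag{2}$$

Equality holds if and only if $\mu(\{g\ge T\}\,\Delta\,Q(T))=0$ for almost every $T\in J$. If $d\ge2$ and there is a crossing on $J$, equality is impossible.

*Proof.* The left side is the integral over $J$ of $\mathbb E(\mu(M_T\,\Delta\,\Gamma_T)\mid\mathscr A_n)$, with $M_T=\{g\ge T\}$. As $\mu(M_T)=\mu(Q(T))$, this integrand exceeds the one on the right by $2\int_{M_T\Delta Q(T)}|p_T-\alpha^*|\,d\mu$. Moreover $p_T\ne\alpha^*$ almost everywhere, which proves the first two claims. Equality forces $\mu(Q(T')\setminus Q(T))=0$ for almost all $T<T'$. When $d\ge2$, this volume is continuous in $(T,T')$ by Property 1, so it vanishes for all pairs. ∎

## 3 Nestedness for level sets of a GP

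### 3.1 An obstruction in the plane

The first result holds for every $\nu>0$ and every design, adaptive or not.

**Proposition 1** *Let $d=2$, $T_0\in\mathbb R$ and $q=q_{\kappa(T_0)}$. Suppose that $q$ has a nondegenerate saddle point $y\notin X_n$ in the interior of $D$, with $q(y)=T_0$ and $\nabla s(y)\ne0$. Then $\mu(Q(T)\setminus Q(T_0))>0$ for all $T>T_0$ close enough to $T_0$.*

*Proof.* By the Morse lemma, $q=T_0+uv$ in smooth coordinates $(u,v)$ centred at $y$. The level set $\{q=T_0\}$ thus consists locally of two transversal curves. Since $\nabla s(y)\neq0$, one of them contains a regular point $y'$ of $q$ with $s(y')>s(y)$. Choose $\theta\in(0,1)$ and a neighbourhood $U$ of $y$ on which $s\le(1-\theta)s(y')$.

Let $T=T_0+t$ with $t>0$, and let $\delta=\kappa(T_0)-\kappa(T)$, so that $Q(T)=\{q+\delta s\ge T\}$. Suppose that $\mu(Q(T)\setminus Q(T_0))=0$. Every neighbourhood of $y'$ contains an open set on which $q<T_0$, so we must have $\delta s(y')\le t$. Hence $\delta s\le(1-\theta)t$ on $U$, and $U\cap\{T_0\le q<T_0+\theta t\}$ is contained in $Q(T_0)\setminus Q(T)$. Computing its area in the coordinates $(u,v)$ gives, for small $t$,

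$$V(T_0)-V(T)=\mu(Q(T_0)\setminus Q(T))\ge c\,t\log(1/t),$$

with $c>0$ independent of $t$. Since $V$ is Lipschitz, this is impossible for small $t$. ∎

### 3.2 Asymptotic result

From now on $X_n=\{x_1,\dots,x_n\}$, where $(x_j)$ is a deterministic sequence of distinct points. We write $h=h_n=\sup_D\operatorname{dist}(\cdot,X_n)$ for the fill distance and assume that the design is *evenly spread*:

**(A)** $h_n\to0$, and there is $N$ such that, for every $n$, each ball of radius $h_n$ contains at most $N$ points of $X_n$.

An assertion holds *asymptotically on* an event if the probability that the event occurs while the assertion fails at step $n$ tends to zero. Fix $J=[a,b]$ with $a<b$, and let $\Omega_J=\{\min_D\xi<a,\ b<\max_D\xi\}$. Critical points are the zeros of $\nabla\xi$ in $D$.

**Proposition 2** *Assume $\nu>2$ and (A).*

**(i)** *Let $d\ge3$. Asymptotically on $\Omega_J$, the Vorob'ev expectations are nested on $J$, and there is a continuous $g_n:D\to J$ with $Q(T)=\{g_n\ge T\}$ for all $T\in(a,b]$. For $d=2$, the same holds on the part of $\Omega_J$ where $J$ contains no critical value of $\xi$.*

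**(ii)** *Let $d=2$. Asymptotically on the part of $\Omega_J$ where $\xi$ has a saddle point with value in $(a,b)$, the Vorob'ev expectations cross on $J$.*

**(iii)** *Let $d=1$ and $\nu-\frac12\in\mathbb N$. Asymptotically on the event that $\xi$ has a critical value in $(a,b)$, there are $T<T'$ in $J$ with*

$$\mu\big(Q(T')\setminus Q(T)\big)\ge h_n^{\nu-1}/(\log h_n)^2 .$$

All these events have positive probability. Indeed, each contains a nonempty open subset of $C^2(D)$, in which the restrictions of functions of $\mathcal H$ are dense. The bound in (iii) is larger, by a factor of nearly $1/h_n$, than the error bound $O(h_n^\nu\sqrt{|\log h_n|})$ that [5] yields at a fixed threshold.

### 3.3 Preliminary estimates

Below, $c$ and $C$ are positive constants independent of $n$, and $n$ is large.

**Lemma 1**

**(a)** *On $D\setminus X_n$,*
$$c\operatorname{dist}(\cdot,X_n)^\nu\le s\le Ch^\nu,\qquad|\nabla s|\le Ch^{\nu-1},\qquad\|\nabla^2s\|\le C(h^{2\nu-2}/s+h^{\nu-2}).$$

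**(b)** *Almost surely, $m_n\to\xi$ in $C^2(D)$.*

**(c)** *For $G=\xi$ or $G=m_n$, every Borel set $A\subset D$ and every $M>0$,*
$$\mathbb P(\|G\|_{C^2(D)}\le M\text{ and }\nabla G\text{ has a zero in }A)\le CM^d\mu(A).$$

**(d)** *Almost surely, the critical points of $\xi$ are interior and nondegenerate, hence finite in number. If $d=1$, their values are distinct. If $d\ge2$, every level set of $\xi$ meets each facet of $D$ in a set of zero $(d-1)$-dimensional measure.*

*Proof.* (a) Fix an integer $l>\nu$, a multi-index $k$ with $|k|\le2$, and $x\in D$. Local polynomial reproduction [13, Theorem 11.8] provides weights $u_j$, zero unless $|x_j-x|\le Ch$, such that $\sum|u_j|\le Ch^{-|k|}$ and $\sum u_jP(x_j)=\partial^kP(x)$ for all polynomials $P$ of degree at most $l$. Therefore

$$\Big|(\mathrm i\omega)^k-\sum u_je^{\mathrm i\omega\cdot(x_j-x)}\Big|\le Ch^{-|k|}\min\{(h|\omega|)^l,(h|\omega|)^{|k|}\}.$$

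Integrate the square against the spectral density. Since Kriging is the best linear predictor, the error $e=\xi-m$ satisfies $\|\partial^ke(x)\|_{L^2(\mathbb P)}\le Ch^{\nu-|k|}$. The upper bounds follow by differentiating $s=\|e\|_{L^2(\mathbb P)}$. For the lower bound, use in (1) a smooth bump of height one and radius $r=\operatorname{dist}(x,X_n)$, whose norm is at most $Cr^{-\nu}$.

(b) Since $\nu>2$, the process $\xi$ is a Gaussian, hence integrable, element of the separable Banach space $C^2(D)$. The martingale $m_n=\mathbb E(\xi\mid\mathscr A_n)$ converges almost surely in norm to the conditional expectation given all the observations [4]. This limit is $\xi$, because the design is dense.

(c) By the proof of (a), the covariance of $\nabla m_n(x)$ converges uniformly to that of $\nabla\xi(0)$. So the densities of $\nabla G(x)$ are uniformly bounded. Cover $A$ by countably many cubes of total volume close to $\mu(A)$, and fix a point $x\in D$ in each. A zero in a cube of side $\delta$ forces $|\nabla G(x)|\le CM\delta$, which has probability at most $CM^d\delta^d$. Summing gives the bound.

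(d) Part (c) with $A=\partial D$ excludes boundary critical points. For nondegeneracy, cover $D$ by cubes of side $\delta$. Restrict to the event that $\|\xi\|_{C^2}\le M$ and that $\det\nabla^2\xi$ oscillates by at most $\varepsilon$ on each cube. The gradient and the Hessian at a point are independent, so a degenerate critical point then has probability at most $CM^d\,\mathbb P(|\det\nabla^2\xi(0)|\le\varepsilon)$. Let $\delta\to0$, $\varepsilon\to0$ and $M\to\infty$ in turn.

If $d=1$, the $C^1$ field $(\xi'(x),\xi'(y),\xi(x)-\xi(y))$ has a locally bounded density on $\{x\ne y\}$. It has three components and two parameters, so the same covering shows that it has no zero. Finally, $\mathbb P(\xi(x)=\xi(y))=0$ for $x\ne y$. By Fubini's theorem, the image under $\xi$ of the measure on a facet almost surely has no atom. ∎

For $\lambda\in(0,1)$, let $A_n(\lambda)$ be the set of points of $D$ at distance less than $2\lambda h$ from $X_n$. If $d=2$, add the points where $\nabla s=0$. In the setting of (iii), add the points where $|s'|<\lambda h^{\nu-1}$. Let $E_n(\lambda)$ be the event that $m_n$ has no critical point in $A_n(\lambda)$.

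**Lemma 2** $\ \lim_{\lambda\to0}\limsup_n\mathbb P(E_n(\lambda)^c)=0$.

*Proof.* By Lemma 1(b) and (c), it suffices to prove the same limit for $\mu(A_n(\lambda))$. Assumption (A) gives $nh^d\le C$, so the balls have total volume at most $C\lambda^d$. If $d=2$, the function $s^2$ is analytic and nonconstant on the connected set $\mathbb R^2\setminus X_n$, so its critical set is null.

Let $d=1$ with $\nu$ a half-integer. The covariance is then a polynomial in $|x|$ times $e^{-\rho|x|}$. Hence, on each of the intervals into which $X_n$ cuts $D$, the function $v=(s^2)'$ solves a fixed homogeneous linear differential equation with constant coefficients. For every $\varepsilon>0$ there is $\eta>0$ such that any nonzero solution on a short enough interval $I$ satisfies

$$\mu\{x\in I:|v(x)|\le\eta\max\nolimits_I|v|\}\le\varepsilon|I|.\tag{3}$$

Otherwise, rescale a sequence of counterexamples to $[0,1]$ and normalize them. All coefficients of the rescaled equations, except the leading one, tend to zero. So a subsequence converges uniformly to a nonzero polynomial, which has finitely many zeros. This is a contradiction.

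For $\theta>0$, the intervals shorter than $\theta h$ have total length at most $C\theta$. On any other interval, $s$ vanishes at an endpoint, and Lemma 1(a) at the midpoint gives $\max_I|v|\ge c_\theta h^{2\nu-1}$. Where $|s'|<\lambda h^{\nu-1}$, we have $|v|\le C\lambda h^{2\nu-1}$. By (3), such points have total measure at most $C\theta+\varepsilon$ once $\lambda$ is small enough. ∎

By Lemma 2 and dominated convergence, it is enough to fix $\lambda$ and a sample path satisfying Lemma 1(b) and (d), and to prove Proposition 2 for all large $n$ such that $E_n(\lambda)$ holds. We do so from now on, and constants may depend on $\lambda$ and on the path.

Put $K=|\log h|$. Then $\Phi(-cK)$ and $\phi(K)$ are smaller than any power of $h$. Moreover, $q_z\to\xi$ and $\nabla q_z\to\nabla\xi$ uniformly on $D\setminus X_n$ and uniformly in $|z|\le K$.

**Lemma 3** *Let $x_0$ be a critical point of $\xi$ with Hessian $H$. Let $\gamma=\|H^{-1}\|^{-1}$ and $\eta=\gamma/(2\sqrt d)$. There are a closed ball $U$ centred at $x_0$ and interior to $D$, and a continuous map $z\in[-K,K]\mapsto y_z\in U$, such that $y_0\to x_0$, $|y_z-y_0|\le CKh^{\nu-1}$, and*

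$$|\nabla q_z(x)-H(x-y_z)|\le\eta|x-y_z|,\qquad x\in U\setminus X_n.\tag{4}$$

*On the closed ball $W=B(y_0,\lambda h)$, we have $s\ge ch^\nu$ and $\|\nabla^2s\|\le Ch^{\nu-2}$.*

*Proof.* Choose $U$ on which $\|\nabla^2\xi-H\|\le\eta/4$, so that eventually $\|\nabla^2m-H\|\le\eta/2$ on $U$. The map $x\mapsto x-H^{-1}\nabla m(x)$ is then a $\frac12$-contraction that moves $x_0$ by $o(1)$. Its fixed point $y_0$ tends to $x_0$. The bounds on $W$ follow from $E_n(\lambda)$ and Lemma 1(a).

Since $Kh^{\nu-2}\to0$, we get $\|\nabla^2q_z-H\|\le\eta$ on $W$. Hence $x\mapsto x-H^{-1}\nabla q_z(x)$ is a $\frac12$-contraction on $W$, and it moves $y_0$ by at most $CKh^{\nu-1}=o(h)$. Its fixed point $y_z$ is continuous in $z$, and (4) holds on $W$.

Outside $W$ we have $|x-y_z|\ge\lambda h/2$. The left side of (4) is at most

$$|\nabla m(x)-\nabla m(y_z)-H(x-y_z)|+K|\nabla s(x)-\nabla s(y_z)|\le\tfrac\eta2|x-y_z|+o(h),$$

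which completes the proof. ∎

In particular, $y_z$ is a nondegenerate critical point of $q_z$ with the same signature as $x_0$. We write $\tau(z)=q_z(y_z)$.

**Lemma 4** *Let $d\ge2$, and let $J'\subset(\min_D\xi,\max_D\xi)$ be a compact interval containing $J$ in its interior. There is $c_0>0$ such that, for all $|z|\le K$ and all intervals $I\subset J'$,*

$$\mu(q_z\in I,\ s\ge c_0h^\nu)\ge c_0|I|.\tag{5}$$

*Moreover, $F(T,K)<V(T)<F(T,-K)$ for all $T\in J$, and thus $|\kappa(T)|<K$.*

*Proof.* The regular interior points of $\xi$ form a connected dense subset of $D$, so each $T\in J'$ is attained at one of them. Around that point, after permuting and reflecting the axes, choose a box $R=Y\times[t_0,t_1]$ on which $\partial_d\xi>0$, with $\xi<T-2\delta$ on the bottom face and $\xi>T+2\delta$ on the top face, for some $\delta>0$.

For $|T'-T|\le\delta$, the set $R\cap\{q_z=T'\}$ is a graph over $Y$ with a uniformly bounded Lipschitz constant. By (A), at most $Ch^{1-d}$ design points lie within $h$ of this graph. For $\theta\le1$, the part of the graph within $\theta h$ of $X_n$ therefore projects onto a set of measure at most $C\theta^{d-1}$. Fix $\theta$ so that this is at most half the measure of $Y$. On the rest of the graph, $s\ge c(\theta h)^\nu$. As $\partial_dq_z\le C$, changing variables along vertical lines proves (5) for $I\subset[T-\delta,T+\delta]$. Finitely many such intervals cover $J'$, and (5) follows.

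Now (5) gives

$$F(T,K-1)-F(T,K)=\mu(T\le q_{K-1}<T+s)\ge c_0^2h^\nu.$$

Since $F(T,\cdot)$ is nonincreasing with values in $[0,1]$, we also have $V(T)\ge F(T,K-1)-\Phi(1-K)$. Hence $V(T)>F(T,K)$. The other inequality is symmetric. ∎

**Lemma 5** *In either setting of Proposition 2(i), let $\varepsilon>0$. For large $n$, all $|z|,|z'|\le K$ and all intervals $I\subset J$,*

$$\mu(q_z\in I)\le C|I|,\qquad|\mu(q_z\in I)-\mu(q_{z'}\in I)|\le\varepsilon|I|.$$

*Proof.* We first treat a small ball $B(x_0,r)$ around a critical point. If $\xi(x_0)\notin J$, it eventually misses $\{q_z\in J\}$ when $r$ is small. Otherwise $d\ge3$. Write $v=x-y_z$ in an orthonormal eigenbasis of $H$, and split $B(y_z,2r)\supset B(x_0,r)$ into the $2d$ convex cones $\{\pm v_j\ge|v_i|\text{ for all }i\}$.

Let $v'$ collect the coordinates other than $v_j$. By (4), on such a cone $\partial_jq_z$ has a constant sign and $|\partial_jq_z|\ge\gamma|v_j|/2\ge\gamma|v'|_\infty/2$. Integrating along lines in direction $j$,

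$$\mu(\{q_z\in I\}\cap B(x_0,r))\le C|I|\int_{|v'|\le2r}\frac{dv'}{|v'|_\infty}\le Cr^{d-2}|I|,\tag{6}$$

with $C$ independent of $r$. The integral, taken in $\mathbb R^{d-1}$, converges because $d\ge3$. Fix $r$ so that all these balls together contribute at most $\varepsilon|I|/2$.

Let $\chi:D\to[0,1]$ be continuous, zero near the critical points and equal to one outside the balls. Write $\chi$ as a finite sum of continuous weights $w\ge0$. Each is supported in a box $R\subset D$ on which some partial derivative of $\xi$ does not vanish, and is zero on the faces of $R$ not contained in $\partial D$. Say $R=Y\times[t_0,t_1]$ and the derivative is $\partial_d\xi$. The image of $w\,d\mu$ under $q_z$ then has the uniformly bounded density

$$\ell_{q_z}(T)=\int_Y\frac{w}{|\partial_dq_z|}\big(u,t(u)\big)\,du .$$

Here $t(u)$ solves $q_z(u,t)=T$ in $[t_0,t_1]$, and the integrand is zero if there is no solution.

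Take $T_n\to T$ and $|z_n|\le K_n$. The integrand for $(q_{z_n},T_n)$ converges to the one for $(\xi,T)$, except possibly when the vertical segment above $u$ contains a design point, or ends at a point of $\{\xi=T\}$ on a top or bottom face contained in $\partial D$. These $u$ form a null set by Lemma 1(d). Hence $\ell_{q_{z_n}}(T_n)\to\ell_\xi(T)$, whatever the choice of $z_n$. By compactness of $J$, the difference $\ell_{q_z}-\ell_{q_{z'}}$ tends to zero uniformly on $J$ and in $z,z'$. Summing over the weights and adding the balls proves both bounds. ∎

### 3.4 Proof of Proposition 2

**(i)** Let $\sigma=\max_Ds\le C_1h^\nu$ and $\theta=\min(1,c_0/C_1)$. Take $T<T'$ in $J$, and put $t=T'-T$, $I=[T,T')$, $\kappa=\kappa(T)$ and $\kappa'=\kappa(T')$. By Lemma 4, $|\kappa|<K$. We claim that

$$(\kappa-\kappa')\,\sigma<t.\tag{7}$$

Suppose not. Then $q_{\kappa'}\ge q_\kappa$ everywhere, and $q_{\kappa'}\ge q_\kappa+\theta t$ where $s\ge c_0h^\nu$. So $Q(T')$ contains the two disjoint sets $\{q_\kappa\ge T'\}$ and $\{T'-\theta t\le q_\kappa<T',\ s\ge c_0h^\nu\}$. By (5),

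$$V(T)-V(T')\le\mu(q_\kappa\in I)-c_0\theta t .$$

On the other hand, Lemma 5 gives, for $n$ large independently of $T$ and $T'$,

$$V(T)-V(T')=\int\mu(q_z\in I)\phi(z)\,dz\ge(1-2\Phi(-K))\big(\mu(q_\kappa\in I)-\varepsilon t\big)\ge\mu(q_\kappa\in I)-2\varepsilon t .$$

Choosing $\varepsilon<c_0\theta/2$ yields a contradiction, which proves (7).

For every $x$, the continuous map $T\mapsto T+\kappa(T)s(x)$ is therefore strictly increasing on $J$. This is nestedness. Define $g_n(x)$ as the solution $T\in J$ of

$$T+\kappa(T)s(x)=m(x),\tag{8}$$

or as $a$ or $b$ if $m(x)$ lies below or above the range of the left side. Then $\{g_n\ge T\}=Q(T)$ is closed for $T\in(a,b]$, and $\{g_n>T\}=\{q_{\kappa(T)}>T\}$ is open in $D$ for $T\in[a,b)$. Thus $g_n$ is continuous.

**(ii)** Apply Lemma 3 at the saddle point. The continuous function $\tau$ eventually takes its values in $(a,b)$. By Lemma 4, the continuous function

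$$z\mapsto F(\tau(z),z)-V(\tau(z))$$

is positive at $-K$ and negative at $K$. Let $z$ be one of its zeros and let $T_0=\tau(z)$. By uniqueness, $\kappa(T_0)=z$.

If $\nabla s(y_z)$ were zero, then $\nabla m(y_z)=z\nabla s(y_z)$ would be zero too, which $E_n(\lambda)$ excludes. So Proposition 1 applies at $y_z$.

**(iii)** Replacing $\xi$ by $-\xi$ replaces the estimates by their complements, up to null sets, and reverses the order of the thresholds. We may thus assume that the critical point $x_0$ is a local maximum. We shall find two thresholds whose estimates meet $U$ in disjoint intervals.

By (4), $q_z$ increases and then decreases on $U$, with

$$c(x-y_z)^2\le\tau(z)-q_z(x)\le C(x-y_z)^2.\tag{9}$$

Let $\beta=h^{\nu-1}/K^2$, and note that $Kh^\nu=o(\beta)$ and $\beta=o(h^{\nu/2})$. Consider thresholds $t$ in

$$\Lambda=[m(y_0),\ m(y_0)+Ks(y_0)/2],$$

which is eventually contained in $J$. Put $B(t)=\int_Up_t\,d\mu$ and $L(t,z)=\mu(U\cap\{q_z\ge t\})$.

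No other critical point has the value $\xi(x_0)$, so $\{|m-t|\le K\max_Ds\}\setminus U$ has measure $O(Kh^\nu)$. On the rest of $D\setminus U$ we have $|\mathbb 1_{q_z\ge t}-p_t|\le\Phi(-K)$. Therefore, uniformly in $t\in\Lambda$ and $|z|\le K$,

$$F(t,z)-V(t)=L(t,z)-B(t)+o(\beta).\tag{10}$$

*Choice of the thresholds.* For $|x-y_0|\le h^{\nu/2}$, we have $m(x)\ge m(y_0)-Ch^\nu$ and $s(x)=s(y_0)(1+o(1))$, where $s(y_0)\ge ch^\nu$. It follows that $B(m(y_0))\ge ch^{\nu/2}$, and that $L(t,-K)\ge2h^{\nu/2}$ on $\Lambda$. Also $L(t,K)=0$ on $\Lambda$, and $B\le\Phi(-cK)=o(\beta)$ at the right end of $\Lambda$.

As $B$ is continuous and decreasing, we can choose $T<T'$ in $\Lambda$, different from the observed values, with

$$B(T)\in(4\beta,5\beta),\qquad B(T')\in(2\beta,3\beta).$$

For $t\in\{T,T'\}$, equation (10) shows first that $|\kappa(t)|<K$, and then that $\beta\le L(t,\kappa(t))\le6\beta$. So $U\cap Q(t)$ is an interval containing $y_{\kappa(t)}$, of length between $\beta$ and $6\beta$. By (9),

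$$0\le\tau(\kappa(t))-t\le C\beta^2.\tag{11}$$

*Distance between the thresholds.* We have $-B'(t)=\int_Us^{-1}\phi(u)\,d\mu$, with $u=(m-t)/s\le0$. On $U\setminus W$, (9) gives $t-m\ge ch^2$ and $|u|\ge ch^{2-\nu}$. There the integrand $|u|\phi(u)/(t-m)$ is smaller than any power of $h$. On $W$ we use $s\ge ch^\nu$ and the Mills ratio bound $\phi(u)\le(1+K)\Phi(u)+\phi(K)$.

Hence $-B'\le CK\beta h^{-\nu}$ on $[T,T']$. Since $B(T)-B(T')\ge\beta$, we obtain $T'-T\ge ch^\nu/K$.

*Distance between the intervals.* Write $\kappa=\kappa(T)$ and $\kappa'=\kappa(T')$. Since $\beta^2=o(h^\nu/K)$, (11) gives $|\tau(\kappa)-\tau(\kappa')|\ge ch^\nu/K$. The function $\tau(z)=\max_Uq_z$ is $Ch^\nu$-Lipschitz, so $|\kappa-\kappa'|\ge c/K$.

By $E_n(\lambda)$ and Lemma 3, $|s'(y_{\kappa'})|\ge\lambda h^{\nu-1}-CKh^{2\nu-3}\ge\lambda h^{\nu-1}/2$. Using (4) and $q_{\kappa'}'(y_{\kappa'})=0$,

$$C|y_\kappa-y_{\kappa'}|\ge|q_\kappa'(y_{\kappa'})|=|\kappa-\kappa'|\,|s'(y_{\kappa'})|\ge ch^{\nu-1}/K=cK\beta .$$

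For large $n$ we get $|y_\kappa-y_{\kappa'}|>12\beta$. The two intervals are then disjoint, and $\mu(Q(T')\setminus Q(T))\ge\beta$. ∎

## 4 Application to contour maps from Sobol' designs

The space-filling strategy considered in [5] uses the Sobol' sequence, which satisfies (A). Indeed, it is a $(t,d)$-sequence in base 2 for some $t$ [10]. For large $j$, let $2^j\le n<2^{j+1}$ and $l=\lfloor(j-t)/d\rfloor$. Every dyadic cube of side $2^{-l}$ then contains at least one and at most $2^{t+d}$ of the first $n$ points. Hence $h_n\le\sqrt d\,2^{-l}$, and a ball of radius $h_n$ contains a bounded number of points.

Take this design and $\nu=5/2$. For $d\ge3$, asymptotically on $\Omega_J$, the estimates at all thresholds in $(a,b]$ can be stored as the single map $g_n$, computed from the scalar equation (8). This map is continuous and interpolates the observations clipped to $J$. By Property 2, it is the unique calibrated predictor of smallest conditional $L^1$ risk, up to null sets. Its risk equals the Vorob'ev deviation integrated over $J$.

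For $d=2$, asymptotically on the event of Proposition 2(ii), no calibrated predictor attains the bound (2). For $d=1$, the proof of (iii) shows that near a local maximum an entire connected component of the estimate for the higher threshold is disjoint from the estimate for the lower one.

## 5 Conclusion

We asked whether the Vorob'ev expectations of the level sets of a GP fit together into a contour map. For isotropic Matérn models with $\nu>2$, evenly spread deterministic designs and thresholds strictly inside the range of the path, they asymptotically do so from dimension three on. Saddle points prevent it in the plane, and critical points prevent it on the line when $\nu$ is a half-integer.

Some questions remain open. In the plane we have no lower bound on the area of the crossing, which may be very small, and we have not treated intervals whose only critical values are local extrema. Proposition 1 applies to rough processes and to adaptive designs, but the asymptotic behaviour in those settings is not determined here.
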